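# Optimal Approximation of Sparse High-Order Energies by Submodular Vertex-Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

Delong, Veksler, Osokin and Boykov showed that a minimizer of a binary energy with pattern potentials can be recovered from an optimal *submodular vertex-cover*. Finding that cover is NP-hard. We strengthen their theorem so that it applies to any number of labels and to inexact covers, and we determine how good a cover can be found in polynomial time. For patterns on at most $k$ variables we achieve the ratio

$$2-\frac{\ln\ln k-\frac12\ln(\pi\ln\ln k)+1+o(1)}{\ln k},$$

and every displayed term is optimal under the Unique Games Conjecture. Even for the special case Min $k$-SAT, this improves both the known ratio $2-2^{1-k}$ and the known hardness bound. We then extend the transformation to robust patterns and arbitrary submodular smoothness terms, where the optimal ratio is exactly 2.

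## 1 Introduction

Many problems in vision and learning are solved by minimizing an energy over discrete labelings. Preferences about large groups of variables are often expressed by *pattern potentials*, which charge a penalty unless the group takes one prescribed assignment [15, 23]. Methods for such energies include reduction to pairwise form [23], dual decomposition [15], and Lagrangian relaxation [21].

Delong *et al.* [5] took a different route. Their main theorem turns a binary energy with unary terms and $m$ patterns into an instance of submodular vertex-cover (SVC) on $m$ vertices, so that an optimal cover yields an optimal labeling. They point out that the 2-approximation for SVC [9] does not in general carry over to the energy. Their construction also spends a vertex on every non-unary monomial, so it stops being small when a grid of smoothness terms is present.

The closest approximation results concern Min $k$-SAT, which is the binary case with patterns on at most $k$ variables. A factor of 2 is classical [14, 17] and extends to submodular clause costs [8]. Bertsimas, Teo and Vohra [4] obtained $2-2^{1-k}$, the best explicit ratio we know of for general $k$. Avidor and Zwick [2] did much better for $k=2,3$. Vertex-cover in graphs of degree $k$ is a special case. Under the Unique Games Conjecture (UGC) its threshold is $2-(2+o(1))\ln\ln k/\ln k$ [7, 1]. Raghavendra's theory [22] relates thresholds of this kind to semidefinite programs but does not evaluate them. So the distance of our threshold from 2 was known only to lie between an exponentially small quantity and a roughly inverse-logarithmic one.

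We close this gap. Define

$$\rho_k=2-\frac{\ln\ln k-\frac12\ln(\pi\ln\ln k)+1}{\ln k}.$$

Our Theorem 1 contains the theorem of [5], keeps one vertex per pattern, and adds the following bounds.

| | Previous (two labels) | Theorem 1 (any number of labels) |
|---|---|---|
| Achievable ratio | $2-2^{1-k}$ [4] | $\rho_k+o(1/\ln k)$ |
| Hardness under UGC | $2-(2+o(1))\frac{\ln\ln k}{\ln k}$ [1] | $\rho_k-o(1/\ln k)$ |

Theorem 2 allows any nonnegative submodular term and robust patterns [13, 23], using $2m$ vertices. We show that about $1.89m$ are necessary when the submodular term is a black box. A proof of UGC has been announced in a recent preprint [20]. We keep it as an explicit hypothesis, and only our NP-hardness statements use it.

The SVC instance in Theorem 1 is a light modification of the one in [5], and its graph goes back to Marathe and Ravi [17]. The substance lies in the rounding and the matching lower bound. The rounding belongs to the family of Gaussian threshold methods [10, 7, 16]. The lower bound follows the framework of Khot *et al.* [12] and uses a theorem of Mossel [19]. Its test is similar in spirit to that of Bansal and Khot [3].

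Section 2 defines the energies and proves the main theorem. Section 3 treats smoothness terms and robust patterns.

## 2 Sparse High-Order Energies Approximable by SVC

Variables are indexed by $i\in\mathcal I$ and take values in a finite label set $\mathcal L$. Each clique $j\in\mathcal V$ has a scope $C_j\subseteq\mathcal I$, a pattern $p_j\in\mathcal L^{C_j}$ and a weight $b_j\ge0$. We consider

$$F(x)=\sum_{i\in\mathcal I}D_i(x_i)+\sum_{j\in\mathcal V}b_j\,[x_{C_j}\ne p_j],\qquad \min_l D_i(l)=0. \tag{1}$$

The *order* of $F$ is $\max_j|C_j|$. With two labels these are the energies of [5], shifted so that each term has minimum zero. Adding a nonnegative constant preserves any approximation guarantee, so our upper bounds hold for all nonnegative unary costs.

Some such normalization is unavoidable. For example, given $M$ clauses on three variables each, create a unit-weight pattern for each of the seven satisfying assignments of each clause. Then $F-6M\ge0$ counts violated clauses, and approximating it within any factor is NP-hard.

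We write $\mathbf u_S=\prod_{j\in S}u_j$, with empty product 1. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\bar\Phi=1-\Phi$. As usual, we treat semidefinite programs as solved exactly. Finite precision adds an arbitrarily small amount to the ratio.

### 2.1 Review of SVC and Unique Games

A *cover* of a graph $(\mathcal V,\mathcal E)$ is a vector $u\in\{0,1\}^{\mathcal V}$ with $u_j+u_{j'}\ge1$ on every edge. SVC asks for a cover minimizing a function $f$ that satisfies $f(u\wedge u')+f(u\vee u')\le f(u)+f(u')$. For $f\ge0$ there is a polynomial-time 2-approximation, and no smaller constant is possible when $f$ is a black box [9, 6].

A *unique game* is a bipartite multigraph with sides $A,B$ and a permutation $\pi_e$ of $[R]$ on each edge $e=(\alpha,\beta)$. A labeling $\lambda:A\cup B\to[R]$ satisfies $e$ if $\pi_e(\lambda(\beta))=\lambda(\alpha)$. The *value* is the largest fraction of edges satisfied by one labeling. UGC [11] states that for every $\eta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$. A "random $\alpha$" will mean the endpoint in $A$ of a uniformly random edge.

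For $Y:\{0,1\}^R\to[0,1]$ and uniform $z$, the influence of coordinate $s$ is $\mathrm{Inf}_s(Y)=\mathbb E\,\mathrm{Var}_{z_s}Y(z)$. For standard normals $G,G'$ with correlation $\omega$, put

$$\Gamma_\omega(\mu,\nu)=\Pr[G\le\Phi^{-1}(\mu),\ G'\le\Phi^{-1}(\nu)].$$

We use the following case of [19, Theorem 1.14 and Proposition 1.15].

**Mossel's bound.** *Fix a joint distribution of two nonconstant bits, the second uniform, with correlation $\omega\in[0,1)$. For every $\varepsilon>0$ there is a $\tau>0$, independent of $R$, with this property. If $(y,z)$ consists of $R$ independent copies of the pair, $U,Y:\{0,1\}^R\to[0,1]$, and all influences of $Y$ are at most $\tau$, then*

$$\mathbb E[U(y)Y(z)]\le\Gamma_\omega(\mathbb EU,\mathbb EY)+\varepsilon. \tag{2}$$

Our reductions attach a table $X_\beta:\{0,1\}^R\to\{0,1\}$ to each $\beta\in B$. Fix $\gamma\in(0,\frac12)$. To *query $\alpha$ at $z$*, draw a random edge $e=(\alpha,\beta)$ at $\alpha$, form $z\circ\pi_e=(z_{\pi_e(s)})_s$, flip each bit independently with probability $\gamma$, and read $X_\beta$ there. Let $Y_\alpha(z)$ be the expected answer. Call $\alpha$ *quiet* if all influences of $Y_\alpha$ are at most $\tau$. The next proposition is the standard decoding argument [12].

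**Proposition 1.** *(i) If $\lambda$ satisfies a $1-\eta$ fraction of edges and $X_\beta(z)=z_{\lambda(\beta)}$, then for each $z$, a query to a random $\alpha$ at $z$ returns $z_{\lambda(\alpha)}$ with probability at least $1-\eta-\gamma$.*

*(ii) If the value is at most $\eta$, then for any tables, a random $\alpha$ is quiet with probability at least $1-4\eta/(\gamma\tau^2)$.*

*Proof.* In (i), a wrong answer requires an unsatisfied edge or a flip of bit $\lambda(\beta)$.

For (ii), let $Y_\beta$ be $X_\beta$ averaged over the flips. In terms of Fourier coefficients, its influences sum to $\sum_S|S|(1-2\gamma)^{2|S|}\widehat X_\beta(S)^2\le1/\gamma$. So at most $2/(\gamma\tau)$ coordinates have influence at least $\tau/2$. Label $\beta$ by a random one of them, if any exists.

Label each non-quiet $\alpha$ by an $s$ with $\mathrm{Inf}_s(Y_\alpha)>\tau$. By convexity, $\mathbb E_e\,\mathrm{Inf}_{\pi_e^{-1}(s)}(Y_\beta)>\tau$. Hence this influence is at least $\tau/2$ on at least a $\tau/2$ fraction of the edges at $\alpha$. Each such edge is satisfied with probability at least $\gamma\tau/2$. Thus $\eta\ge\Pr[\alpha\text{ not quiet}]\cdot\gamma\tau^2/4$. ∎

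### 2.2 Bounding the Ratio with a One-Variable Maximum

Both sides of our theorem are governed by the function

$$r(\Lambda)=\max_{t\ge0}\frac{2\Phi(t)}{1+t^2/(4\Lambda)},\qquad\Lambda>0. \tag{3}$$

The quotient increases at $t=0$ and tends to zero at infinity, so the maximum is attained at some $t>0$.

**Proposition 2.** *(i) If $\Lambda\ge4$, then $r(\Lambda)\ge\frac32$, and there is a $\sigma>0$ such that*

$$H(c):=\Phi\Big(\sigma\Lambda+\frac{2c-1}{\sigma}\Big)\le r(\Lambda)\,c\qquad\text{for all }c\ge\tfrac13. \tag{4}$$

*(ii) As $\Lambda\to\infty$, $\ r(\Lambda)=2-\big(\ln\Lambda-\frac12\ln(\pi\ln\Lambda)+1+o(1)\big)/\Lambda$.*

*(iii) If $\Lambda\ge5.5$, then $r(\Lambda)\le2-1.6/\Lambda$.*

*Proof.* Write $r=r(\Lambda)$.

(i) Taking $t=1$ in (3) gives $r\ge\frac32$. Now let $t$ be a maximizer and set $\sigma=t/(2\Lambda)$. Stationarity gives $2\varphi(t)=r\sigma$. At $c_0=\frac12(1+t^2/(4\Lambda))$ the argument of $\Phi$ in (4) equals $t$. Therefore $H(c_0)=rc_0$ and $H'(c_0)=r$, so the line $rc$ is tangent to $H$. On the half-line where the argument is nonnegative, $H$ is concave and lies below this tangent. Elsewhere $H(c)\le\frac12\le rc$.

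(ii) Let $N(t)=2\bar\Phi(t)+t^2/(2\Lambda)$. Two minus the quotient in (3) equals $N/(1+t^2/(4\Lambda))$, which lies between $N/(1+N/2)$ and $N$. Hence $2-r=N^*-O((N^*)^2)$, where $N^*=\min N$.

The minimizer of $N$ satisfies $2\varphi(t)=t/\Lambda$, that is, $t^2/2=\ln\Lambda-\frac12\ln(\pi t^2/2)$. This gives

$$t^2/2=\ln\Lambda-\tfrac12\ln(\pi\ln\Lambda)+o(1),\qquad 2\bar\Phi(t)\sim2\varphi(t)/t=1/\Lambda .$$

Substituting into $N$ proves the claim.

(iii) We need $2\Lambda\bar\Phi(t)+(2-1.6/\Lambda)t^2/4\ge1.6$ for $t\ge0$. On this range $\bar\Phi$ is convex, and its tangent at $1.5$ gives $\bar\Phi(t)\ge0.26-0.13t$. So the left side is at least $2.86-1.43t+0.42t^2>1.64$. ∎

By (ii),

$$r(\Lambda)=\rho_k+o(1/\ln k)\quad\text{whenever }\Lambda=\ln k+O(\ln\ln k). \tag{5}$$

### 2.3 Transforming $F(x)$ to SVC and Finding the Cover

**Theorem 1.** *Every energy $F$ of the form (1) can be transformed in polynomial time into an SVC instance $(\mathcal V,\mathcal E,f)$ with $f\ge0$, together with a polynomial-time decoding $u\mapsto x(u)$. For a universal sequence $\epsilon_k=o(1/\ln k)$, the following hold.*

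*(a) Every cover satisfies $F(x(u))\le f(u)$, and the minimum of $f$ over covers is $\min F$. Thus decoding preserves optimality and every approximation ratio.*

*(b) If $F$ has order at most $k$, where $k\ge4$, a randomized algorithm finds a cover with*

$$\mathbb E f(u)\le\min\Big\{\rho_k+\epsilon_k,\ \ 2-\frac1{2\ln(4k)}\Big\}\cdot\min F .$$

*Its running time is polynomial even when $k$ and $\mathcal L$ are part of the input.*

*(c) Under UGC, for every large fixed $k$, it is NP-hard to find a cover or a labeling within a factor $\rho_k-\epsilon_k$ of optimal for energies of order at most $k$. This holds even with two labels and no unary terms.*

*Proof of (a).* Let $J_{il}=\{j: i\in C_j,\ p_j(i)=l\}$ be the set of cliques that demand label $l$ at $i$. Join $j\in J_{il}$ to $j'\in J_{il'}$ whenever $l\ne l'$, and put

$$f(u)=\sum_jb_ju_j+\sum_{i,l}D_i(l)\,(1-\mathbf u_{J_{il}}). \tag{6}$$

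Every term is nonnegative and submodular.

If $u$ is a cover, each $i$ has at most one label $l$ with $\mathbf u_{J_{il}}=0$. Let $x(u)_i$ be that label, or a label of cost zero if there is none. The unary cost of $x(u)$ equals the second sum in (6), and $x(u)$ matches every pattern with $u_j=0$. Hence $F(x(u))\le f(u)$.

Conversely, for any $x$, the vector $u_j=[x_{C_j}\ne p_j]$ is a cover. It has $\mathbf u_{J_{il}}=0$ only if $x_i=l$, so $f(u)\le F(x)$. ∎

*Proof of (b).* We show that every $\Lambda\ge4$ gives the ratio

$$r(\Lambda)+6ke^{-\Lambda}. \tag{7}$$

**Relaxation.** Fix a unit vector $v_0$. Call a vector $w$ an *event* if $\langle w,v_0\rangle=|w|^2$, and call $|w|^2$ its *mass*. Masses are at most 1 by Cauchy–Schwarz. Solve the following semidefinite program over events $a_j$ and $v_{il}$:

$$\begin{aligned}\text{minimize}\quad&\sum_jb_j(1-|a_j|^2)+\sum_{i,l}D_i(l)|v_{il}|^2\\ \text{subject to}\quad&\langle v_{il},v_{il'}\rangle=0&&(l\ne l'),\\ &\langle a_j,v_{il}\rangle=[l=p_j(i)]\,|a_j|^2&&(i\in C_j).\end{aligned} \tag{8}$$

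A cover gives the feasible point $a_j=(1-u_j)v_0$, $v_{il}=(1-\mathbf u_{J_{il}})v_0$, of cost $f(u)$. So the optimum of (8) is at most $\min F$. By orthogonality $\sum_lv_{il}$ is an event, so $\sum_l|v_{il}|^2\le1$.

**Rounding.** Take $\sigma$ from Proposition 2(i). Draw one standard Gaussian vector $\xi$, and give each event the score

$$W(w)=\langle2w-v_0,\ v_0+\sigma\xi\rangle .$$

Since $|2w-v_0|=1$, this score is normal with mean $2|w|^2-1$ and variance $\sigma^2$. Also, $v_0-w$ is an event with score $-W(w)$.

Call $l$ a *candidate* at $i$ if $|v_{il}|^2>\frac13$. Each variable has at most two candidates. A candidate *wins* if its mass is at least $\frac23$, or if it is the only candidate at $i$ with positive score. A label of mass at least $\frac23$ is the sole candidate, so each variable has at most one winner.

Set $u_j=0$ exactly when $p_j(i)$ wins at every $i\in C_j$. Then $u$ is a cover.

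**Unary terms.** We have $\mathbf u_{J_{il}}=0$ only if $l$ wins at $i$. Let $p=|v_{il}|^2$. If $p\le\frac13$, the label never wins. If $p\ge\frac23$, it wins with probability $1\le\frac32p$. In between, it wins with probability at most $\Phi((2p-1)/\sigma)\le H(p)$. In all cases,

$$\mathbb E[1-\mathbf u_{J_{il}}]\le r(\Lambda)|v_{il}|^2. \tag{9}$$

**Clique terms.** Fix $j$ and put $c=1-|a_j|^2$. Form a list of at most $2k$ events. For each $i\in C_j$, include $v_{i,p_j(i)}$. If $p_j(i)$ is a candidate and there is another candidate $l'$, also include $v_0-v_{il'}$.

Every listed $w$ satisfies $\langle w,a_j\rangle=|a_j|^2$. Hence $w-a_j$ is an event of mass $s=|w|^2-|a_j|^2\ge0$. In particular, every label demanded by $j$ has mass at least $1-c$.

If $c\le\frac13$, all these labels win and $u_j=0$. If $c\ge\frac23$, then $\mathbb Eu_j\le1\le r(\Lambda)c$. So suppose $\frac13<c<\frac23$. Every demanded label is then a candidate, and $u_j=0$ whenever all listed events have positive score.

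For a listed $w$, the difference $\Delta=W(w)-W(a_j)=2\langle w-a_j,v_0+\sigma\xi\rangle$ is normal with mean $2s$ and variance $4\sigma^2s$. Whatever the value of $s$, it follows that

$$\mathbb E\,e^{-\Delta/\sigma^2}=e^{-2s/\sigma^2+2s/\sigma^2}=1 .$$

Markov's inequality gives $\Pr[\Delta\le-\sigma^2\Lambda]\le e^{-\Lambda}$. If $W(a_j)>\sigma^2\Lambda$ and every listed event has $\Delta>-\sigma^2\Lambda$, then all listed scores are positive. Using (4) and $c>\frac13$, we get

$$\mathbb Eu_j\le\Pr[W(a_j)\le\sigma^2\Lambda]+2ke^{-\Lambda}=H(c)+2ke^{-\Lambda}\le\big(r(\Lambda)+6ke^{-\Lambda}\big)c. \tag{10}$$

Summing (9) and (10) with their weights proves (7).

**Choice of $\Lambda$.** For large $k$, take $\Lambda=\ln k+2\ln\ln k$. By (5), the ratio (7) is $\rho_k+o(1/\ln k)$.

For any $k\ge4$, we may instead take $\Lambda=2\ln(4k)$, which lies in $[5.5,\,1.6k]$. Then $6ke^{-\Lambda}=3/(8k)\le0.6/\Lambda$, and Proposition 2(iii) bounds (7) by $2-1/\Lambda$. We use the better of the two choices. ∎

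*Proof of (c).* By (a), it suffices to consider labelings. We prove that for every $k\ge2$ and $h>0$, it is NP-hard under UGC to achieve any factor below

$$r(h^2/2)-2\Phi(h)^k. \tag{11}$$

**Parameters.** Let $t$ attain (3) for $\Lambda=h^2/2$, and put $c_0=\frac12+t^2/(4h^2)$. Then $\Phi(t)/c_0=r(h^2/2)$. Choose a positive rational $q$ with

$$\frac12-\frac{t^2}{4h^2}<q<\frac12-\frac{t^2}{4h^2+2t^2}.$$

Consider a pair of bits equal to $(1,1)$, $(0,1)$, $(0,0)$ with probabilities $q$, $\frac12-q$, $\frac12$. The second bit is uniform, and the correlation is $\omega=\sqrt{q/(1-q)}<1$. Our choice of $q$ ensures

$$1-q<c_0,\qquad \kappa:=\frac{\omega}{\sqrt{1-\omega^2}}=\sqrt{\frac q{1-2q}}<\frac ht .$$

Let $(y,z)$ consist of $R$ independent copies of this pair.

**The energy.** Given a unique game, introduce one binary variable for each $\beta\in B$ and each complementary pair $\{z,\bar z\}$. Let $X_\beta(z)$ and $X_\beta(\bar z)$ be this variable and its negation. Every $X_\beta$, and hence every $Y_\alpha$, then has mean $\frac12$.

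Generate a pattern as follows.

1. Draw a random $\alpha$ and a string $y$.
2. Draw $z^1,\dots,z^k$ independently from the law of $z$ given $y$.
3. Query $\alpha$ independently at these $k$ points, and demand that all answers be 1.

Include every possible outcome as a pattern, weighted by its probability. Since $k$ and $R$ are constants, the energy has polynomial size. An outcome with contradictory demands contributes a nonnegative constant. We keep these constants in the analysis, since an approximation for the energy without them is also one for the energy with them.

**Value at least $1-\eta$.** Use the tables of Proposition 1(i), which respect complementation. With probability $q$ we have $y_{\lambda(\alpha)}=1$, and then all $k$ points have a 1 in coordinate $\lambda(\alpha)$. Thus

$$\min F\le c_0+k(\eta+\gamma). \tag{12}$$

**Value at most $\eta$.** Fix any tables and a quiet $\alpha$. Put $M(y)=\mathbb E[Y_\alpha(z)\mid y]$. Given $\alpha$, the pattern is matched with probability $\mathbb EM^k$.

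Let $G,G'$ be standard normals with correlation $\omega$, and put $Z=\Pr[G'\ge0\mid G]=\Phi(\kappa G)$. For $\theta\in[0,1]$, apply (2) to $U=[M>\theta]$, whose mean we call $\nu$:

$$\begin{aligned}\mathbb E(M-\theta)_+&=\mathbb E[U(y)Y_\alpha(z)]-\theta\nu\le\Gamma_\omega(\nu,\tfrac12)-\theta\nu+\varepsilon\\ &=\mathbb E\big[(Z-\theta)\,[G\ge\Phi^{-1}(1-\nu)]\big]+\varepsilon\le\mathbb E(Z-\theta)_++\varepsilon .\end{aligned}$$

For $a\in[0,1]$ we have $a^k=\int_0^1k(k-1)\theta^{k-2}(a-\theta)_+\,d\theta$. Integrating the last inequality gives $\mathbb EM^k\le\mathbb EZ^k+k\varepsilon$.

If $G\le t$, then $Z\le\Phi(\kappa t)\le\Phi(h)$. So $\mathbb EZ^k\le\bar\Phi(t)+\Phi(h)^k$. With Proposition 1(ii), this yields

$$\min F\ge\Phi(t)-\Phi(h)^k-k\varepsilon-\frac{4\eta}{\gamma\tau^2}. \tag{13}$$

Choose $\varepsilon$ and $\gamma$ small, then $\tau$ from Mossel's bound, and then $\eta$ small. The ratio of (13) to (12) approaches $(\Phi(t)-\Phi(h)^k)/c_0$. This is at least (11), because $c_0\ge\frac12$.

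**Choice of $h$.** Take $h^2/2=\ln k-\ln\ln k$. For large $k$ we have $\bar\Phi(h)\ge\varphi(h)/(2h)=\Omega(\sqrt{\ln k}/k)$. Hence $\Phi(h)^k\le e^{-\Omega(\sqrt{\ln k})}=o(1/\ln k)$. By (5), the bound (11) is $\rho_k+o(1/\ln k)$. Taking $\epsilon_k$ large enough to dominate the errors here and in (b) completes the proof. ∎

The algorithm can be summarized as follows.

```
APPROXIMATE-BY-SVC(F, Λ)
1  build the sets J_il and solve program (8)
2  σ := t/(2Λ), where t attains the maximum in (3)
3  draw a Gaussian vector ξ and find the winner, if any, at each variable
4  u_j := 0 if every label demanded by j wins, and u_j := 1 otherwise
5  return x(u)
```

The gain is visible at moderate orders. For $k=100$, evaluating (7) numerically at $\Lambda=11$ gives a ratio below $1.81$, against $2-2^{-99}$ from [4]. We do not determine the exact threshold for any fixed $k$.

### 2.4 Two Special Cases

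**Corollary 1.** *Weighted Min $k$-SAT can be approximated within $\rho_k+\epsilon_k$. Under UGC, it is NP-hard to approximate within $\rho_k-\epsilon_k$ for large $k$.*

*Proof.* A non-tautological clause is satisfied exactly when its variables differ from its one falsifying assignment. So the weight of satisfied clauses is a binary energy (1) without unary terms, and conversely. ∎

In the applications of [5], a few cliques cover many variables, so the order is large. What matters is only how the cliques overlap. Say that two variables have the same *type* if their collections of nonempty sets $J_{il}$ coincide.

**Proposition 3.** *Theorem 1(b) remains true if each scope merely contains at most $k$ types of variable.*

*Proof.* Keep one variable of each type, and add up the coefficients in (6) that belong to equal sets $J_{il}$ within that type. This changes neither $\mathcal E$ nor $f$. After adding an undemanded label of cost zero, the result is the SVC instance of an energy of order at most $k$. ∎

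## 3 Application: Smoothness Terms and Robust Patterns

Image models usually combine patterns with smoothness terms, and they often forgive a few mismatches. Let $\mathcal L$ be linearly ordered, put $m=|\mathcal V|$, and consider

$$F^+(x)=g(x)+\sum_{j\in\mathcal V}\min\Big\{b_j,\ \sum_{i\in C_j}d_{ji}[x_i\ne p_j(i)]\Big\}. \tag{14}$$

Here $d_{ji}\ge0$, and $g\ge0$ is any function that is submodular with respect to coordinatewise minimum and maximum. For instance, $g$ may combine unary costs with convex penalties on label differences. The choice $d_{ji}=b_j$ recovers ordinary patterns.

### 3.1 Transforming $F^+(x)$ to SVC

We give each pattern two switches, an idea taken from the Type-I construction of [23], and then eliminate $x$.

**Theorem 2.** *For every $F^+$ there is an SVC instance with $2m$ vertices, $m$ edges and $f\ge0$ that satisfies Theorem 1(a) for $F^+$. Both $f$ and the decoding are computable in polynomial time from evaluations of $g$. Consequently $F^+$ has a polynomial-time 2-approximation.*

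*Proof.* Use variables $u_j,u'_j$ with the constraints $u_j+u'_j\ge1$, and set

$$f(u,u')=\sum_jb_ju_j+\min_x\Big\{g(x)+\sum_j\sum_{i\in C_j}d_{ji}\big(u'_j[x_i<p_j(i)]+(1-u_j)[x_i>p_j(i)]\big)\Big\}.$$

Each product multiplies a nondecreasing function of one coordinate by a nonincreasing function of another. So the expression in braces is submodular in $(x,u,u')$.

Minimizing over $x$ preserves submodularity: apply the submodular inequality to two minimizers, and use their meet and join as feasible choices. Thus $f$ is nonnegative and submodular. We decode to a minimizing $x$, found in polynomial time by submodular minimization over a product of chains, which is a ring family [24].

In a cover, each $j$ has either $u_j=1$ or $(u_j,u'_j)=(0,1)$. In the first case $f$ pays at least $b_j$. In the second it pays the whole mismatch sum. Hence the decoded labeling has $F^+(x)\le f(u,u')$.

Conversely, given $x$, choose $(u_j,u'_j)=(1,0)$ if $b_j$ attains the minimum in (14), and $(0,1)$ otherwise. This cover has $f\le F^+(x)$. The last claim follows from [9]. ∎

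### 3.2 Limits on Size and Ratio

One vertex per pattern is no longer enough, and $2m$ is asymptotically within 6% of optimal.

**Proposition 4.** *Consider a deterministic exact transformation of (14) to SVC that accesses $g$ only through evaluations. Suppose that building the graph, evaluating $f$ and decoding each use polynomially many evaluations. Then some energies with $m$ patterns require $(3/\log_23)\,m-O(\log m)$ vertices, where $3/\log_23>1.89$.*

*Proof.* Take $2m$ binary variables, let $|x|$ count their ones, and put $K=m^2+1$. Let

$$g_0(x)=K\sum_{j=1}^m(x_{2j-1}+1-x_{2j})+|x|(2m-|x|).$$

Pattern $j$ demands $(x_{2j-1},x_{2j})=(1,0)$ and has weight $2K$. Apart from the last term of $g_0$, a pair costs $2K$ if its bits differ and $3K$ otherwise. So the minimizers are exactly the $2^m$ labelings in which every pair differs.

All mixed second differences of $g_0$ equal $-2$. Lowering $g_0$ by 1 at one of these labelings therefore keeps it nonnegative and submodular, and makes that labeling the unique minimizer. Identifying it takes $2^m-1$ evaluations in the worst case.

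Suppose the transformation uses at most $n\le2m$ vertices on all these energies. Each graph has at most $3^{n/3}$ minimal covers [18]. Minimizing $f$ over the supersets of each one [24] finds an optimal cover. Hence $3^{n/3}m^{O(1)}\ge2^m-1$, which gives the claim. ∎

Smoothness terms also remove the gain below 2, even at order two.

**Proposition 5.** *Under UGC, it is NP-hard to approximate (14) within any constant below 2. This holds with two labels, ordinary patterns of order at most two, and $g$ a nonnegative combination of terms $[x_i\ne x_{i'}]$.*

*Proof.* Now let every table entry be a separate variable, and fix a small rational $\delta>0$. Draw a random $\alpha$ and a uniform $z$. Obtain $z'$ by flipping each bit of $z$ independently with probability $\delta^2$. The energy is the expected sum of two charges.

- Query $\alpha$ at $z$ and at $\bar z$, and charge 1 unless the answers are $(1,0)$.
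- Query $\alpha$ at $z$ and at $z'$, and charge $1/\delta$ if the answers differ.

Contradictory patterns are handled as before. If the game has value at least $1-\eta$, Proposition 1(i) gives energy at most $\frac12+\delta+O((\eta+\gamma)/\delta)$.

Now let $\alpha$ be quiet. Put $\mu=\mathbb EY_\alpha$, $\nu=\min(\mu,1-\mu)$ and $\omega=1-2\delta^2$. The first charge has expectation at least $1-\nu$. By (2), the second has expectation at least $2(\psi(\mu)-\varepsilon)/\delta$, where $\psi(\mu)=\mu-\Gamma_\omega(\mu,\mu)$.

The derivative $\psi'(\mu)=1-2\Phi\big(\Phi^{-1}(\mu)\sqrt{(1-\omega)/(1+\omega)}\big)$ is decreasing, so $\psi$ is concave. Also $\psi(0)=\psi(1)=0$ and $\psi(\frac12)=\arccos(\omega)/(2\pi)\ge\delta/\pi$. Therefore $\psi(\mu)\ge2\nu\delta/\pi$, and the two charges total at least

$$1-\nu+\frac{4\nu}{\pi}-\frac{2\varepsilon}{\delta}\ge1-\frac{2\varepsilon}{\delta}.$$

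If the game has value at most $\eta$, Proposition 1(ii) now gives energy at least $1-2\varepsilon/\delta-4\eta/(\gamma\tau^2)$. Choosing $\delta$, then $\varepsilon$ and $\gamma$, and finally $\eta$ small brings the gap arbitrarily close to 2. ∎
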